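\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ols}{\textup{\textsc{ols}}}
\newcommand{\gls}{\textup{\textsc{gls}}}
\newcommand{\cov}{\textup{\textsc{cov}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert_{\Phi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}

\title{When can stationary dependence be ignored?\\
Asymptotically minimax run orders for least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic minimax loss of ordinary (\ols) and of generalized (\gls) least squares estimates of regression slopes, when the errors may be any stationary sequence with variance at most $\sigma^2$ and the experimenter chooses the order of the runs. The design is arbitrary, subject to bounded regressors, a fixed number $p$ of slopes and a nonsingular limiting information matrix. The loss is any convex, homogeneous, Loewner-increasing function of the covariance matrix. For \ols\ the answer is the cost of the cheapest decomposition of the usual covariance matrix into terms of rank at most two. It follows that for each linear criterion, and for the determinant, there are run orders under which independence is asymptotically least favourable, with no increase in the error variance, and \ols\ is asymptotically minimax. The variances of all $p$ slopes can be protected at once at no asymptotic cost if $p\leq5$, but not always if $p\geq6$. For this last problem the largest inflation factor is of order $\log p$ for \ols, whereas for \gls\ it is at most $4/\pi$, and this constant is sharp. The run orders are shown to exist; no rate of convergence is obtained.
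\end{abstract}

\section{Introduction and summary}

An investigator who makes observations one after another will often suspect that the errors are serially correlated, while knowing almost nothing about the form of the correlation. Suppose that the data follow the model
\begin{equation}
y=\alpha 1_n+X\theta+\varepsilon , \label{model}
\end{equation}
where the errors have mean zero and covariance matrix $C$, and that interest is in the $p$ slopes $\theta$. One can ignore the dependence and use ordinary least squares (\ols). Alternatively one can choose a positive definite `precision' matrix $P$ and use the generalized least squares (\gls) estimate, which minimizes $(y-\alpha1_n-X\theta)'P(y-\alpha1_n-X\theta)$.

Wiens (2025) gave a minimax argument for the first course. If $C$ is restricted only by a bound $\eta^2$ on an induced matrix norm, then a Loewner-increasing loss is largest at $C=\eta^2I_n$, and there the best \gls\ estimate is \ols. The same observation is applied to designs in Wiens (2024) and to M-estimates in Hu and Wiens (2026). In this argument correlation is paid for with variance. To cover all stationary errors with variance $\sigma^2$ one must take $\eta^2=n\sigma^2$, and the resulting bound on the loss does not tend to zero.

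In this article we keep the bound on the variance fixed and let the stationary correlation structure be arbitrary. Long memory and exact periodicities are allowed. We ask whether independence is still least favourable, and whether \ols\ is still minimax. The answers now depend on the order in which the runs are made.

Designs and run orders for particular families of error processes were studied by Bickel and Herzberg (1979), Kiefer and Wynn (1984) and Cheng and Steinberg (1991), among others. The usual protection against unspecified dependence is randomization; see Wu (1981). Its guarantee is an average over orders and need not hold for the order drawn. If a single factor is set to $\pm1$ by tossing a coin, then the largest variance of its estimated effect, over stationary errors, is of order $\sigma^2(\log n)/n$; this follows from Salem and Zygmund (1954). For one factor at two levels, asking for $(1+o(1))\sigma^2/n$ instead is essentially Erd\H{o}s's problem on the maximum modulus of polynomials with coefficients $\pm1$. That problem was settled only recently, by OpenAI (2026a,b), and this is the closest earlier work.

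We solve the problem for every sequence of designs with bounded regressors and $n(X'X)^{-1}\to\Sigma\succ0$, where $X$ is centred, and for every convex, homogeneous, Loewner-increasing loss $\Phi$. Theorem \ref{thm:main} gives the limiting minimax loss of \ols\ and of \gls. With the errors scaled so that $\sigma^2=1$, that of \ols\ is
\[
\Phi_2(\Sigma)=\min\Big\{\sum\nolimits_l\Phi(W_l)\ \Big|\ \sum\nolimits_lW_l=\Sigma,\ W_l\succeq0,\ \operatorname{rk}(W_l)\leq2\Big\},
\]
and that of \gls\ is $\Phi_2^+(\Sigma)=\inf\{\Phi_2(\tilde\Sigma)\mid\tilde\Sigma\succeq\Sigma\}$. When $\Phi$ is linear both equal $\Phi(\Sigma)$, so that in a well ordered experiment stationary dependence asymptotically costs nothing.

We then ask that every slope be protected by the same order. This is possible at no cost if $p\leq5$, and the usual \ols\ variance estimates are then asymptotically conservative in expectation, whatever the correlations. For large $p$, however, \ols\ can be worse than the minimax \gls\ estimate by a factor of order $\log p$. Finally we carry the result for linear criteria over to misspecified response models.

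The proofs rest on an ordering lemma, stated in \S\ref{sec:lemma} and proved in the Appendix. The passage from a function on a torus to a finite sequence, by quadratic phases, hypergraph packing and discrepancy rounding, is adapted from OpenAI (2026a,b). For one factor only the size of a Fourier transform matters. For several we must also control its direction, while using exactly the given design points; Lemmas \ref{lem:sub} and \ref{lem:cost} supply this control.

\section{An ordering lemma}\label{sec:lemma}

Throughout, $\Phi$ is a real function on the $p\times p$ positive semidefinite (p.s.d.) matrices which is convex, homogeneous of degree one, and non-decreasing in the Loewner ordering. Such a function is non-negative, subadditive and continuous. For $v\in\mathbb{C}^p$ put
\[
\nm{v}^2=\Phi(\re vv^*).
\]
This defines a seminorm, since $(u+v)(u+v)^*\preceq uu^*/\lambda+vv^*/(1-\lambda)$ for $0<\lambda<1$, and $\nm{\bar v}=\nm{v}$. The matrices $\re vv^*$ are exactly the real p.s.d.\ matrices of rank at most two. Thus
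\begin{equation}
\Phi_2(\Sigma)=\min\Big\{\sum\nolimits_l\nm{v_l}^2\ \Big|\ \sum\nolimits_l\re v_lv_l^*=\Sigma\Big\}. \label{hull}
\end{equation}
By Carath\'eodory's theorem $p(p+1)/2+1$ terms suffice, so the minimum is attained and $\Phi_2$ is lower semicontinuous. Both $\Phi_2$ and $\Phi_2^+$ are finite, convex and homogeneous, hence continuous at positive definite matrices, and $\Phi\leq\Phi_2^+\leq\Phi_2$.

Write $\T=\R/\Z$, $e(u)=\exp(2\pi iu)$, and $|\cdot|$ for the Euclidean norm. Times run over $t=0,\dots,n-1$, and the transform of a sequence $(a_t)$ is $\hat a(\omega)=\sum_ta_te(-\omega t)$. A \emph{run order} is a permutation $\pi$ of the times, and $\hat a_\pi$ is the transform of $(a_{\pi(t)})$. Put
\[
\lambda_n(\omega)=1-\Big|n^{-1}\sum\nolimits_te(\omega t)\Big|^2\in[0,1].
\]

\begin{lemma}\label{lem:order}
For each $n$ let $a_0,\dots,a_{n-1}\in\R^p$ be given, bounded uniformly in $t$ and $n$, with $\sum_ta_t=0$ and $n^{-1}\sum_ta_ta_t'\to\Sigma\succ0$. Then there are run orders $\pi=\pi_n$ and numbers $\delta_n\to0$ such that
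\[
\nm{\hat a_\pi(\omega)}^2\leq n\{\Phi_2(\Sigma)+\delta_n\}\lambda_n(\omega)\quad\text{for all }\omega\in\T .
\]
\end{lemma}

\section{Minimax run orders when the response is correctly specified}\label{sec:main}

Centring the columns of $X$ in (\ref{model}) changes $\alpha$ but not $\theta$. We consider any sequence of designs, with $p$ fixed, for which
\begin{equation}
X'1_n=0,\qquad\text{the entries of $X$ are uniformly bounded},\qquad n(X'X)^{-1}\to\Sigma\succ0. \label{design}
\end{equation}
The design points may be replicated, clustered or all distinct. A run order permutes the rows of $X$. Let $\mathcal S$ be the class of covariance matrices of $n$ consecutive terms of a second order stationary sequence with variance at most $\sigma^2$. Its members have entries
\[
C_{st}=\int_\T\cos\{2\pi\omega(s-t)\}\,dF(\omega),
\]
for a measure $F$ of mass at most $\sigma^2$. Define
\[
\bar\sigma^2(C)=E\Big\{n^{-1}\sum\nolimits_t(\varepsilon_t-\bar\varepsilon)^2\Big\}=\int\lambda_n\,dF\leq\sigma^2 .
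\]
With order $\pi$ and precision matrix $P$, the normalized loss is
\[
\mathcal L(C\mid\pi,P)=n\,\Phi\{\cov(\hat\theta_{\gls}\mid C,\pi,P)\};
\]
$P=I_n$ gives \ols.

\begin{theorem}\label{thm:main}
Assume (\ref{design}), and let $\Phi$ be as in \S\ref{sec:lemma}. Then as $n\to\infty$:

\noindent(i) $\displaystyle\min_\pi\max_{C\in\mathcal S}\mathcal L(C\mid\pi,I_n)\to\sigma^2\Phi_2(\Sigma)$.

\noindent(ii) $\displaystyle\min_\pi\inf_{P\succ0}\max_{C\in\mathcal S}\mathcal L(C\mid\pi,P)\to\sigma^2\Phi_2^+(\Sigma)$.

\noindent(iii) There are orders $\pi_n$ and numbers $\delta_n\to0$, not depending on $C$, such that
\[
\mathcal L(C\mid\pi_n,I_n)\leq\{\Phi_2(\Sigma)+\delta_n\}\,\bar\sigma^2(C)\quad\text{for every }C\in\mathcal S.
\]
In particular, with the best run orders, \ols\ is asymptotically minimax among \gls\ estimates if and only if $\Phi_2(\Sigma)=\Phi_2^+(\Sigma)$.
\end{theorem}

\begin{proof}
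A \gls\ estimate of $\theta$ has the form $A'y$ with
\begin{equation}
A'1_n=0,\qquad A'X=I_p. \label{unbiased}
\end{equation}
Conversely every such $A$ arises from \gls. Indeed, put $X_1=(1_n\ X)$, $A_1=(1_n/n\ \ A)$ and $P=A_1A_1'+(I_n-X_1A_1')'(I_n-X_1A_1')$. Then $P\succ0$, $PX_1=A_1$ and $X_1'PX_1=I_{p+1}$.

Let $\hat A$ be the transform of the sequence of rows of $A$, in the order used. Then $A'CA=\int\re\hat A\hat A^*\,dF$, so that
\begin{equation}
\Phi(A'CA)\leq\int\big\Vert\hat A(\omega)\big\Vert_\Phi^2\,dF(\omega), \label{spectral}
\end{equation}
with equality if $F$ is a point mass. By Parseval's identity, $A'A$ is the average of the matrices $\re\hat A(j/n)\hat A(j/n)^*$, $j=0,\dots,n-1$. Hence, for every order,
\[
\max_{\mathcal S}n\Phi(A'CA)=n\sigma^2\max_\omega\big\Vert\hat A(\omega)\big\Vert_\Phi^2\geq\sigma^2\Phi_2(nA'A).
\]
For \ols, $A'A=(X'X)^{-1}$, and in general $A'A\succeq(X'X)^{-1}$ by the Gauss--Markov theorem. The lower bounds in (i) and (ii) follow by continuity.

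Now apply Lemma \ref{lem:order} to the rows of $nA$, for $A=X(X'X)^{-1}$, and use (\ref{spectral}). This gives (iii) and the upper bound in (i).

For (ii), fix $\tilde\Sigma\succeq\Sigma$. There are $n\times p$ matrices $B$ with bounded entries, $B'X_1=0$ and $B'B/n\to I_p$: take independent random signs and project off the columns of $X_1$, which in probability changes the entries by $o(1)$, uniformly. Then
\[
A=X(X'X)^{-1}+n^{-1}B(\tilde\Sigma-\Sigma)^{1/2}
\]
satisfies (\ref{unbiased}) and $nA'A\to\tilde\Sigma$. Apply Lemma \ref{lem:order} to the rows of $nA$, permuting those of $X$ with them. The maximum loss is then at most $\sigma^2\Phi_2(\tilde\Sigma)+o(1)$. Take the infimum over $\tilde\Sigma$.
\end{proof}

The following examples cover the four criteria listed by Wiens (2025). For each of them \ols\ is asymptotically minimax.\medskip

\noindent\textbf{Example 1: Linear criteria.} Let $\Phi(W)=\tr(KW)$ with $K\succeq0$; this includes the trace and the variance of any one linear combination of the slopes. Then $\Phi_2=\Phi$, and under $\pi_n$ the maximum loss over $\mathcal S$ exceeds the loss at $C=\sigma^2I_n$ by $o(1)$. Independent normal errors are among those allowed, and for them \ols\ is minimax for the loss $(\hat\theta-\theta)'K(\hat\theta-\theta)$. Hence \ols\ with the order $\pi_n$ is asymptotically minimax among all orders and \emph{all} estimates, linear or not.\medskip

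\noindent\textbf{Example 2: The determinant.} This criterion is not convex, but
\[
(\det W)^{1/p}\leq(\det\Sigma)^{1/p}\tr(\Sigma^{-1}W)/p .
\]
With the orders of Example 1 for $K=\Sigma^{-1}$, the maximum over $\mathcal S$ of $\det\{n\,\cov(\hat\theta_{\ols})\}$ therefore tends to $\det(\sigma^2\Sigma)$. No \gls\ estimate improves on this at $C=\sigma^2I_n$.\medskip

\noindent\textbf{Example 3: The maximum eigenvalue.} For $\Phi=ch_{\max}$ we have $\Phi_2(\Sigma)=m$, where $m=\max\{ch_{\max}\Sigma,\ \tr(\Sigma)/2\}$. The lower bound holds because $\tr W\leq2\,ch_{\max}W$ in rank two. The upper bound holds because $\Sigma/m$ has eigenvalues in $[0,1]$ with sum at most $2$, and so is a convex combination of projections of rank at most two. Since $m$ is non-decreasing in $\Sigma$, $\Phi_2^+=\Phi_2$. Here independence need not be least favourable.

\begin{remark}
The average of $\cov(\hat\theta_{\ols})$ over all $n!$ orders is $\{n/(n-1)\}\bar\sigma^2(C)(X'X)^{-1}$. For linear criteria, part (iii) thus says that one fixed order does asymptotically as well as this randomization average, for all stationary $C$ simultaneously.
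\end{remark}

\begin{remark}
The intercept must be excluded, since $\mathcal S$ allows all the errors to be equal. The orders depend on the design and on $\Phi$. Our construction needs very large $n$ and gives no rate for $\delta_n$, so the theorem is a benchmark for numerical searches and not a practical algorithm. The lower bounds in its proof hold for every $n$.
\end{remark}

\section{Protecting all of the standard errors}\label{sec:se}

A report of a regression analysis gives a standard error for each slope, and one would like all of them to survive the dependence. The corresponding loss is the largest variance inflation factor,
\[
\Phi(W)=\max_jW_{jj}/\Sigma_{jj}.
\]
By Theorem \ref{thm:main} the smallest factors that can be guaranteed asymptotically over $\mathcal S$ are $r_{\ols}=\Phi_2(\Sigma)$ and $r_{\gls}=\Phi_2^+(\Sigma)$, where $1\leq r_{\gls}\leq r_{\ols}$. Every $\Sigma\succ0$ occurs in (\ref{design}), for instance for a linear image of a replicated two-level factorial. The proof for this section is in the Appendix.

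\begin{theorem}\label{thm:se}
Assume (\ref{design}).

\noindent(i) If $p\leq5$, or if $\Sigma$ is diagonal, then $r_{\ols}=1$. For each $p\geq6$ there is $\Sigma\succ0$ with $r_{\gls}>1$.

\noindent(ii) Always $r_{\ols}\leq1+\log p$. For each $p$ there is $\Sigma\succ0$ with $r_{\ols}\geq\lfloor\log_5p\rfloor/3$.

\noindent(iii) Always $r_{\gls}\leq4/\pi$, and no smaller constant serves for all $p$ and $\Sigma$.

\noindent(iv) Let $S^2$ be the \ols\ residual mean square. Under the orders of Theorem \ref{thm:main}(iii),
\[
\operatorname{var}(\hat\theta_{\ols,j})\leq\{r_{\ols}+o(1)\}\,E\big\{S^2[(X'X)^{-1}]_{jj}\big\},
\]
uniformly in $j$ and $C\in\mathcal S$.
\end{theorem}

\begin{remark}
Parts (ii) and (iii) show that, once the variance is held fixed, \ols\ can fail to be minimax by an arbitrarily large factor. This happens with a correctly specified response and the best run order. The superior \gls\ estimate uses no information about $C$. It accepts larger variances under independence in exchange for weights whose transforms are no larger at one frequency than they need be at another.
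\end{remark}

\begin{remark}
The matrix inequalities behind (i)--(iii) are known in other settings. See Grone et al.\ (1990) for extreme correlation matrices, Alon et al.\ (2006) for the logarithm, and Bri\"et et al.\ (2010) for $4/\pi$, a constant of Grothendieck type. It is Theorem \ref{thm:main} that makes them minimax risks.
\end{remark}

\section{Misspecified response models}

Suppose now that the mean of $y$ in (\ref{model}) has an additional term $\psi$, whose entries depend on the design points but not on the times at which they are run. Let $\psi$ range over any bounded set $\Psi_n\subset\R^n$, such as that induced by the contamination neighbourhood of Wiens (2025). For $\hat\theta=A'y$ satisfying (\ref{unbiased}), and $K\succeq0$, put
\[
\mathcal I(\psi,C\mid\pi)=nE\{(\hat\theta-\theta)'K(\hat\theta-\theta)\},
\]
where the rows of $A$ move with the runs. If $K$ is the covariance matrix of the regressors over the design space, this is the estimation error in the integrated mean squared prediction error, apart from the overall level.

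\begin{theorem}\label{thm:mis}
Assume (\ref{design}), that $nA$ has uniformly bounded entries, and that $nA'A$ converges. Then there are orders $\pi_n$, not depending on $\Psi_n$, for which
\[
\sup_{\psi\in\Psi_n}\max_{C\in\mathcal S}\mathcal I(\psi,C\mid\pi_n)=\sup_{\psi\in\Psi_n}\mathcal I(\psi,\sigma^2I_n\mid\pi_n)+o(1).
\]
The supremum on the right is the same for all orders.
\end{theorem}

\begin{proof}
The loss is $n\tr(KA'CA)+n\psi'AKA'\psi$. Neither $A'A$ nor $A'\psi$ depends on the order. The limit of $nA'A$ dominates $\Sigma$, so Lemma \ref{lem:order} applies to the rows of $nA$, with $\Phi(W)=\tr(KW)$. By (\ref{spectral}) the first term is then at most $n\sigma^2\tr(KA'A)+o(1)$ on $\mathcal S$, and $\sigma^2I_n\in\mathcal S$.
\end{proof}

Thus a design and \gls\ estimate which meet these conditions, and are minimax for this loss under i.i.d.\ errors, remain asymptotically minimax against all stationary errors once the runs are suitably ordered. The relative weights of bias and variance do not change.

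\appendix
\section*{Appendix: Derivations}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

We use two results from combinatorics.\medskip

\noindent\textit{Matching} (Pippenger's theorem, in the fractional form of Kahn 1996). For every $r$ and $\delta>0$ there is $\gamma>0$ with the following property. Suppose that non-negative weights on the edges of an $r$-uniform hypergraph sum to at most $1$ over the edges containing any vertex, and to at most $\gamma$ over those containing any two given vertices. Then there is a family of disjoint edges whose number is at least $1-\delta$ times the total weight.\medskip

\noindent\textit{Discrepancy} (Spencer 1985). There is an absolute constant $c$ such that, for $s\leq m$ and any $m\times s$ matrix $D$ with entries in $[-1,1]$, some $z\in\{\pm1\}^s$ has $\Vert Dz\Vert_\infty\leq c\{s\log(2m/s)\}^{1/2}$. We need only the weaker bound $c'(sm)^{1/4}$.\medskip

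The proof of Lemma \ref{lem:order} has three stages. Lemmas \ref{lem:sub} and \ref{lem:cost} arrange the design on a torus so that its Fourier coefficients point in favourable directions. Lemmas \ref{lem:pack} and \ref{lem:frac} turn this arrangement into a sequence of probability vectors on the design points. Lemma \ref{lem:round} rounds that sequence to a run order.

\subsection*{The directions of the Fourier coefficients}

Consider square integrable functions $g$, with values in $\R^p$, on the product of a torus and a finite abelian group, carrying the uniform distribution. The \emph{spectrum} of $g$ is the set of characters $\chi$ whose Fourier coefficient $\hat g(\chi)$ is non-zero. Define
\[
\cost(g)=\sum\nolimits_\chi\nm{\hat g(\chi)}^2 .
\]
By Parseval's identity, $\cost^{1/2}$ is a seminorm bounded by a multiple of the $L^2$ norm. The cost is additive over functions with disjoint spectra. If $v_j\in\mathbb C^p$ and the scalar functions $g_j$ have disjoint spectra, then
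\begin{equation}
\cost\Big(\sum\nolimits_jv_jg_j\Big)=\sum\nolimits_j\nm{v_j}^2E|g_j|^2. \label{scalar}
\end{equation}
This has two consequences. Multiplying $g$ by a real function $h$ of new variables multiplies its cost by $Eh^2$. Also, a cyclic factor $\Z_m$ can be replaced by a circle, through $y\mapsto\lfloor my\rfloor$, without changing the distribution or the cost: the characters of $\Z_m$ become unimodular functions with spectra in distinct residue classes.

For a square integrable random vector $U$, let $\kappa(U)$ be the infimum of $\cost(g)$ over all such $g$ with the distribution of $U$. If $g$ is distributed as $U$, and $\tilde U$ is jointly distributed with $U$, then one extra circle coordinate yields $\tilde g$ with $(g,\tilde g)$ distributed as $(U,\tilde U)$. Hence $\kappa^{1/2}$ is Lipschitz in $L^2$. In particular $\kappa$ is continuous under convergence in distribution together with second moments.

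The next proof uses a simple form of the `nibble' of R\"odl (1985), and separates spectra by auxiliary signs as in McFarland (1973).

\begin{lemma}\label{lem:sub}
Let $U,W$ be square integrable, with any joint distribution, and let $s$ be a fair random sign independent of $(U,W)$. Then $\kappa(U+sW)\leq\kappa(U)+\kappa(W)$.
\end{lemma}

\begin{proof}
Take $g$ and $h$ on tori, distributed as $U$ and $W$, with nearly minimal costs. We may write $U=g(Y)$ and $W=h(\tilde Y)$, with $Y$ and $\tilde Y$ uniform but dependent. Averaging $h$ over small cubes changes it arbitrarily little in $L^2$. So we may suppose that $h$ is defined on a finite abelian group $\Lambda$ of order $m\geq2$, on which $\tilde Y$ is uniform. After adding a coordinate to $Y\in\T^d$ we may also suppose that $\tilde Y=\tau(Y)$. It is enough to show that $\kappa(U+sW)\leq\cost(g)+\cost(h)$.

\emph{Step 1: covering a random colouring.} A colouring is a map $f:\Lambda^\ell\to\Lambda$. A line in direction $j$ is a set of $m$ points $x\in\Lambda^\ell$ differing only in $x_j$. Call it good if $f(x)-x_j$ is constant on it. In rounds $j=1,\dots,\ell$, select all good lines in direction $j$ which meet no line selected earlier. The selected lines and the remaining single points form a partition $\mathcal P_f$ of $\Lambda^\ell$.

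Let the colours be independent and uniform, and let $\mu_j$ be the probability that a point is uncovered after round $j$. The procedure is invariant under translations of $\Lambda^\ell$ and under adding a constant to $f$. So $\mu_j$ is the same for all points, and the colour of an uncovered point is uniform. The colour of $x$, and its status before round $j$, depend only on the colours in the slice $\{\tilde x\mid\tilde x_i=x_i\text{ for }i\geq j\}$. The points of a line in direction $j$ have disjoint slices. That line is therefore selected with probability $m(\mu_{j-1}/m)^m$, so that
\[
\mu_j=\mu_{j-1}-m^{1-m}\mu_{j-1}^m,\qquad\mu_0=1 .
\]
Hence $\mu_\ell\to0$ as $\ell\to\infty$.

\emph{Step 2: the construction.} Choose points $u_x\in\T^d$ for $x\in\Lambda^\ell$. Each $y\in\T^d$ gives a colouring $f_y(x)=\tau(y+u_x)$. Introduce an independent sign variable $s_{f,T}$ for each of the finitely many colourings $f$ and each $T\in\mathcal P_f$, and put
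\[
g^*(y,x,s)=g(y+u_x)+\sum_f\sum_{T\in\mathcal P_f}s_{f,T}\,1(f_y=f)\,1(x\in T)\,h(f(x)).
\]
At each $(y,x)$ exactly one pair $(f,T)$ contributes, and it contributes a fair sign times $h(\tau(y+u_x))$. Since $y+u_x$ is uniform, $g^*$ is distributed as $U+sW$.

The first term is $\sum_k\hat g(k)e(k'y)e(k'u_x)$, and by (\ref{scalar}) its cost is $\cost(g)$. The sign variables make the spectra of all the terms disjoint. If $T$ is a good line in direction $j$, then $1(x\in T)h(f(x))$ is a translate of $h$ in the variable $x_j$, multiplied by an indicator in the other variables. Its cost is $(|T|/m^\ell)\cost(h)$. If $T$ is a single point, the cost is at most $m^{-\ell}\max\nm{h}^2$. Therefore
\[
\cost(g^*)\leq\cost(g)+\cost(h)+\bar\mu\max\nm{h}^2,
\]
where $\bar\mu$ is the uncovered fraction of $\Lambda^\ell$ for $f_y$, averaged over $y$. If the $u_x$ are chosen independently and uniformly, then $E\bar\mu=\mu_\ell$ by Step 1. So some choice has $\bar\mu\leq\mu_\ell$, and we let $\ell\to\infty$.
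\end{proof}

The use of the central limit theorem in vector-valued Fourier inequalities goes back to Kwapie\'n (1972).

\begin{lemma}\label{lem:cost}
If $U$ has mean zero and covariance matrix $\Sigma_0$, then $\kappa(U)\leq\Phi_2(\Sigma_0)$.
\end{lemma}

\begin{proof}
Let $U_1,U_2,\dots$ be independent copies of $U$. The vector $(U_1+U_2)/2+s(U_1-U_2)/2$ equals $U_1$ or $U_2$ according to the sign $s$, and so is distributed as $U$. By Lemma \ref{lem:sub} and homogeneity,
\[
\kappa(U)\leq\tfrac12\kappa\Big(\frac{U_1+U_2}{\sqrt2}\Big)+\tfrac12\kappa\Big(\frac{U_1-U_2}{\sqrt2}\Big).
\]
Iterating $m$ times bounds $\kappa(U)$ by a weighted average of values of $\kappa$ at sums $2^{-m/2}\sum_{i\leq2^m}\pm U_i$, in which either all or exactly half of the signs are positive. Both kinds of sum converge in distribution, with second moments, to $Z\sim N(0,\Sigma_0)$. Thus $\kappa(U)\leq\kappa(Z)$.

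Let $(v_l)$ attain (\ref{hull}) for $\Sigma_0$. The function $(2/m)^{1/2}\sum_{i\leq m}\sum_l\re\{v_le(y_{il})\}$ of independent circle variables has covariance matrix $\Sigma_0$ and cost $\sum_l\nm{v_l}^2=\Phi_2(\Sigma_0)$. It also converges in distribution to $Z$, so $\kappa(Z)\leq\Phi_2(\Sigma_0)$.
\end{proof}

\subsection*{From the torus to a sequence}

The next lemma is a version for boxes of the interval packing lemma used in OpenAI (2026b).

\begin{lemma}\label{lem:pack}
Let $k_1,\dots,k_r\in\Z^d$, $r\geq2$, be pairwise linearly independent, and put $\mathcal K=\{\pm k_1,\dots,\pm k_r\}$. For $k\in\mathcal K$ let $B_k\subset\R^r$ be an open axis-parallel box with integer vertices, one of them $0$, and with $B_{-k}=-B_k$. Let $V_k$ be its volume and $V=\sum_{\mathcal K}V_k$. Given $\delta>0$, for every large prime $N$ there are $r\times d$ integer matrices $\Theta_1,\dots,\Theta_H$, with $HV\geq(1-\delta)N^r$, such that the boxes $\Theta_hk+B_k$ $(h\leq H,\ k\in\mathcal K)$ are pairwise disjoint in $\R^r/N\Z^r$.
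\end{lemma}

\begin{proof}
Put $\Gamma=\Z_N^r$ and regard the matrices modulo $N$. For large $N$ the $k_i$ are pairwise independent modulo $N$. So if $\Theta$ is uniform and $i\neq j$, then $(\Theta k_i,\Theta k_j)$ is uniform on $\Gamma^2$.

Fix $\eta>0$ and a large integer $b$. Fill $(0,N/2)\times(0,N)^{r-1}$, up to a fraction $O(1/N)$, with disjoint cubes of side $b$ and integer vertices. Independently for each cube, choose $k\in\mathcal K$ with probability $V_k/V$, and then choose uniformly one of the $V_k$ integer translates of the grid tiling of $\R^r$ by copies of $B_k$. Call the tiles inside the cube \emph{slots of type $k$}, and their negatives slots of type $-k$. All slots are disjoint.

Let $\Gamma_i$ be the set of $x\in\Gamma$ for which $x+B_{k_i}$ is a slot of type $k_i$. Then $\Pr(x\in\Gamma_i)=1/V$ if this box lies in a cube or in the negative of one, and the probability is zero otherwise. For $b$ and then $N$ large, the first case holds for all but a fraction $\eta$ of the $x$. Call $x,\tilde x$ close if $x+\tilde x$ or $x-\tilde x$ is within $b$ of $0$ in every coordinate, modulo $N$. Events of the form $\{x\in\Gamma_i\}$ are independent when no two of the points involved are close.

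Let $Y_{ix}$ be the proportion, among the $\Theta$ with $\Theta k_i=x$, of those with $\Theta k_j\in\Gamma_j$ for all $j\neq i$. Take $\Theta,\tilde\Theta$ independent and uniform subject to $\Theta k_i=\tilde\Theta k_i=x$. Each $\Theta k_j$, $j\neq i$, is uniform. For $j\neq l$, $\Theta(k_j\pm k_l)$ is uniform unless $k_j\pm k_l\equiv ck_i$, in which case it equals $cx$ with $c\not\equiv0$. Hence, apart from $O(1)$ values of $x$, the probability that two of the points $\Theta k_j,\tilde\Theta k_j$ $(j\neq i)$ are close is $O(1/|\Gamma|)$. For these $x$, uniformly,
\[
EY_{ix}\leq V^{1-r}+o(1),\qquad\operatorname{var}(Y_{ix})=o(1).
\]

Call $\Theta$ admissible if, for every $i$, $\Theta k_i\in\Gamma_i$ and $Y_{i,\Theta k_i}\leq(1+\eta)V^{1-r}$. For uniform $\Theta$, two of the $\Theta k_i$ are close with probability $o(1)$. With Chebyshev's inequality this shows that the expected proportion of admissible $\Theta$ is at least $(1-r\eta)V^{-r}-o(1)$. Fix slots for which the proportion is this large.

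Form a hypergraph on the pairs $(i,x)$. Each admissible $\Theta$ contributes weight $1/\Delta$ to the edge $\{(i,\Theta k_i)\}_{i\leq r}$, where $\Delta=(1+\eta)V^{1-r}|\Gamma|^{d-1}$. The weight at a vertex is at most $1$, and at a pair of vertices at most $|\Gamma|^{d-2}/\Delta\to0$. The total weight is at least
\[
\frac{1-r\eta-o(1)}{1+\eta}\cdot\frac{N^r}{V}.
\]
For small $\eta$ the matching theorem gives $H\geq(1-\delta)N^r/V$ disjoint edges. The corresponding boxes $\Theta_hk+B_k$ are distinct slots, and so are disjoint.
\end{proof}

In the next proof the polynomial $\varphi$, the choice of the vectors $\beta_j$ and the use of quadratic phases follow OpenAI (2026b).

\begin{lemma}\label{lem:frac}
Let $\xi\in\R^q$ be a probability vector, $M$ a $p\times q$ matrix with $M\xi=0$, and $\Sigma_0=M\operatorname{diag}(\xi)M'$. Given $\delta>0$ there are, for all large $n$, probability vectors $\rho_0,\dots,\rho_{n-1}$ such that, with $b_t=\rho_t-\xi$:

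\noindent(i) $\sum_t(1-|\rho_t|^2)\leq\delta n$;

\noindent(ii) $\sup_\omega\Vert M\hat b(\omega)\Vert_\Phi^2\leq n\{\Phi_2(\Sigma_0)+\delta\}$ and $\sup_\omega|\hat b(\omega)|=O(\sqrt n)$;

\noindent(iii) $\sup_{|\omega|\leq R/n}|\hat b(\omega)|=o(\sqrt n)$ for each fixed $R$.
\end{lemma}

\begin{proof}
Let $\eta>0$ be small. Everything except $L$ below is fixed before $n\to\infty$.

\emph{Step 1: a trigonometric polynomial.} Apply Lemma \ref{lem:cost} to the vector equal to the $i$th column of $M$ with probability $\xi_i$, adding a coordinate if equal columns must be distinguished. This gives a function $\rho^{(0)}$ on a torus $\T^{d_0}$, equal to the $i$th unit vector with probability $\xi_i$, for which $\cost(M\rho^{(0)})\leq\Phi_2(\Sigma_0)+\eta$. A Fej\'er mean $\rho^{(1)}$ of $\rho^{(0)}$, of high degree, is a trigonometric polynomial whose values are probability vectors. It has mean $\xi$, satisfies $E|\rho^{(1)}|^2\geq1-\eta$, and $M\rho^{(1)}$ has no larger cost.

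\emph{Step 2: removing parallel frequencies.} Define $\varphi_0=0$ and
\[
\varphi_j=\varphi_{j-1}+\tfrac12(1-\varphi_{j-1}^2)\cos2\pi\zeta_j,
\]
with a new circle variable $\zeta_j$ at each stage. Then $|\varphi_j|\leq1$ and $E\varphi_j=0$. Also $E\varphi_j^2\geq E\varphi_{j-1}^2+(1-E\varphi_{j-1}^2)^2/8$, so that $E\varphi_j^2\to1$. Every frequency of $\varphi_j$ has last non-zero coordinate $\pm1$. Let $\varphi$ be one of these polynomials.

Choose $m$ so that $2^m$ exceeds the degree of $\rho^{(1)}$ in each variable. Code the points $u$ of $(2^{-m}\Z/\Z)^{d_0}$ by $md_0$ signs. Given $z=(z_1,\dots,z_{md_0})$, with each $z_i$ in the torus on which $\varphi$ is defined, let these signs be independent with means $\varphi(z_i)$. Put
\[
\rho(y,z)=E\{\rho^{(1)}(y+u)\mid z\}.
\]
Its values are probability vectors. For a non-zero frequency $k$ of $\rho^{(1)}$, $e(k'u)$ has mean zero under uniform signs. Expanding it in products of the signs gives
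\[
E\{e(k'u)\mid z\}=\sum_{I\neq\emptyset}\gamma_{kI}\prod_{i\in I}\varphi(z_i),\qquad\sum_I|\gamma_{kI}|^2=1 .
\]
The mean square of this function lies between $(E\varphi^2)^{md_0}$ and $1$. So (\ref{scalar}) gives $\cost(M\rho)\leq\cost(M\rho^{(1)})$, and $E|\rho|^2\geq1-2\eta$ if $E\varphi^2$ is near enough to $1$. Every non-zero frequency of $\rho$ has last non-zero coordinate $\pm1$, so two of them are parallel only if they are equal or opposite.

Writing $y\in\T^d$ for all the variables, we now have
\[
\rho(y)=\xi+\sum_{k\in\mathcal K}c_ke(k'y),
\]
with $\mathcal K$ as in Lemma \ref{lem:pack}. We ensure $r\geq2$ by adjoining new variables and zero coefficients if necessary. Choose $w_k=w_{-k}>\nm{Mc_k}^2$ with $w=\sum_{\mathcal K}w_k\leq\Phi_2(\Sigma_0)+2\eta$.

\emph{Step 3: boxes with volumes proportional to the $w_k$.} For $j\leq r$ choose $\beta_j^0\in\R^d$ orthogonal to $k_j$ and to no other $k_i$. Choose $\beta_j^1$ with $k_j'\beta_j^1=w_{k_j}/\prod_{i\neq j}|k_j'\beta_i^0|$. For $\beta_j=\beta_j^0+\tau\beta_j^1$ we have $\prod_j|k'\beta_j|=\tau w_k(1+o(1))$ as $\tau\downarrow0$, for each $k\in\mathcal K$. Take $\tau$ small, approximate by rationals and clear denominators. We obtain $\beta_j\in\Z^d$, with every $k'\beta_j\neq0$, such that the boxes $B_k=\prod_j\{(k'\beta_j)u\mid0<u<1\}$ satisfy
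\[
w_k/V_k\leq(1+\eta)\,w/V .
\]
Take $N>\max|k'\beta_j|$ and $\Theta_1,\dots,\Theta_H$ from Lemma \ref{lem:pack}, with $HV\geq(1-\eta)N^r$.

\emph{Step 4: quadratic phases.} Fix a smooth $g:\R\to[0,1]$ with compact support $J\subset(0,1)$ and $(\int g^2)^r\geq1-\eta$. For fixed $\alpha$ and $0<|\beta|<1$, as $L\to\infty$,
\begin{equation}
\Big|\sum_tg(t/L)\,e\Big\{(\alpha-\omega)t+\frac{\beta t^2}{2L}\Big\}\Big|\leq\Big(\frac L{|\beta|}\Big)^{1/2}\{1(\omega\in\alpha+\beta J\bmod1)+o(1)\}, \label{chirp}
\end{equation}
uniformly in $\omega$. To see this, use Poisson summation to write the sum as $L\sum_{m\in\Z}I(\omega-\alpha+m)$, where $I(\gamma)=\int g(u)e\{L(\beta u^2/2-\gamma u)\}\,du$. For $|\gamma|\geq2$, two integrations by parts give $I(\gamma)=O(L^{-2}\gamma^{-2})$. For any $\gamma$, completing the square and using the Fresnel integral gives
\[
(L|\beta|)^{1/2}|I(\gamma)|=\Big|\int\hat g(v)\,e(v\gamma/\beta)\,e\{-v^2/(2L\beta)\}\,dv\Big|=g(\gamma/\beta)+O(1/L),
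\]
where $\hat g$ is the Fourier transform on $\R$. At most one $m$ has $\omega-\alpha+m\in\beta J$, and (\ref{chirp}) follows.

\emph{Step 5: the sequence.} Put $L=\lfloor(n/H)^{1/r}\rfloor$. For $h\leq H$ and $\mathbf t\in\{0,\dots,L-1\}^r$ define
\[
y_h(\mathbf t)=\frac1N\Big(\Theta_h'\mathbf t+\sum_j\frac{\beta_jt_j^2}{2L}\Big),\qquad g(\mathbf t)=\prod_jg(t_j/L),\qquad f_{hk}(\mathbf t)=g(\mathbf t)\,e\{k'y_h(\mathbf t)\}.
\]
At time $t=(h-1)L^r+t_1+Lt_2+\dots+L^{r-1}t_r$ put
\[
b_t=g(\mathbf t)\{\rho(y_h(\mathbf t))-\xi\}=\sum_kc_kf_{hk}(\mathbf t),
\]
and put $b_t=0$ at the remaining $o(n)$ times. Each $\rho_t=\xi+b_t$ is a probability vector.

By (\ref{chirp}) in each coordinate, the $r$-dimensional transform of $f_{hk}$ satisfies
\begin{equation}
|\hat f_{hk}|\leq(L^rN^r/V_k)^{1/2}\{1_{F_{hk}}+o(1)\}\quad\text{on }\T^r, \label{flat}
\end{equation}
where $F_{hk}$ is a compact subset of $(\Theta_hk+B_k)/N$. These sets are pairwise disjoint and do not depend on $n$. Since $F_{h,-k}=-F_{hk}$, none contains $0$. Now
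\[
\hat b(\omega)=\sum_{h,k}c_k\,e\{-\omega(h-1)L^r\}\,\hat f_{hk}(\omega,L\omega,\dots,L^{r-1}\omega),
\]
and at each $\omega$ at most one of the indicators in (\ref{flat}) is non-zero. Hence $\hat b=O(\sqrt n)$, and
\[
\Vert M\hat b(\omega)\Vert_\Phi^2\leq L^rN^r\max_k\frac{w_k}{V_k}+o(n)\leq\frac{1+\eta}{1-\eta}\,wn+o(n).
\]
For small $\eta$ this is (ii). If $|\omega|\leq R/n$ then $(\omega,\dots,L^{r-1}\omega)\to0$, so eventually all the indicators vanish. This is (iii).

Finally, (\ref{flat}) and Parseval's identity show that $f_{hk}$ and $f_{h\tilde k}$ have inner product $o(n)$ if $k\neq\tilde k$. Also $\sum_tb_t=o(n)$. So
\[
n^{-1}\sum_t|\rho_t|^2\to|\xi|^2+\Big(\int g^2\Big)^r\sum_k|c_k|^2\geq(1-\eta)(1-2\eta),
\]
which gives (i).
\end{proof}

\subsection*{Rounding}

Rounding one binary digit at a time is due to Lov\'asz et al.\ (1986), and the gain for nearly integral vectors is as in OpenAI (2026b). We also preserve sums over groups.

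\begin{lemma}\label{lem:round}
Let $v$ range over a set of at most $qn$ indices, divided into groups. Let $x_v\in[0,1]$, $t_v\in\{0,\dots,n-1\}$ and $d_v\in\R^q$ with $|d_v|\leq1$. Suppose that $x$ has an integer sum over each group, and that $\sum_v\min(x_v,1-x_v)\leq\delta n$. Then there are $z_v\in\{0,1\}$, with the same group sums, for which
\[
\sup_\omega\Big|\sum_v(z_v-x_v)d_v\,e(-\omega t_v)\Big|\leq c_q\delta^{1/4}\sqrt n ,
\]
where $c_q$ depends only on $q$.
\end{lemma}

\begin{proof}
By Bernstein's inequality it suffices to bound the sum at $16n$ equally spaced frequencies. Taking real and imaginary parts of the coordinates gives $m=32qn$ linear forms. The vectors with the given group sums form a polytope with $0$--$1$ vertices, in which dyadic points are dense. As there are finitely many $z$, we may assume that each $x_v$ is a multiple of $2^{-J}$.

Let $z^0$ be a nearest $0$--$1$ vector to the initial $x$. The function $\Delta(x)=\sum_v|x_v-z_v^0|$ is affine on the cube, and initially at most $\delta n$. For $j=J,\dots,1$ consider the entries which are odd multiples of $2^{-j}$. There are at most $\min(qn,2^j\Delta(x))$ of them, and an even number in each group. Pair them within groups. In each pair add $\pm2^{-j}$ to one entry and subtract the same amount from the other, choosing the signs by the discrepancy theorem. Reverse all the signs, if necessary, so that $\Delta$ does not increase.

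The entries stay in $[0,1]$ and become multiples of $2^{1-j}$, and the group sums are unchanged. Each linear form changes by at most $c\,2^{-j}(2^j\delta nm)^{1/4}$. Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:order}]
It suffices to obtain the bound, with any fixed positive number in place of $\delta_n$, along some subsequence of any given subsequence. Below, $c$ depends only on $p$, $\Phi$ and the bound on the $a_t$, and $c_q$ may also depend on $q$.

Take a cube containing all the $a_t$, and bisect it repeatedly, cycling through the coordinates. At level $j$ there are $2^j$ cells, of diameter at most $c2^{-j/p}$. A \emph{labelling} at level $j$ assigns a cell to each time, using each cell as often as it contains points $a_t$. It defines a sequence $a^{(j)}$, whose $t$th term is the mean of the points in the cell assigned to time $t$.

\emph{Step 1: refining a labelling.} Let a labelling at level $j$ be given. Suppose that the cell assigned to $t$ has a fraction $x_t$ of its points in its first half. Let $d_t$ be the mean of the first half minus that of the second, or zero if either is empty. A refinement to level $j+1$ is a choice of $z_t\in\{0,1\}$ having the same sum as $x_t$ over the times assigned to each cell. Then $a_t^{(j+1)}-a_t^{(j)}=(z_t-x_t)d_t$. Lemma \ref{lem:round}, with $q=p$ and $\delta=1$, gives a refinement which changes the transform by at most $c2^{-j/p}\sqrt n$.

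After finitely many refinements no cell contains two different points. So any labelling at level $J$ leads to a run order with
\begin{equation}
\sup_\omega|\hat a_\pi(\omega)-\hat a^{(J)}(\omega)|\leq c2^{-J/p}\sqrt n. \label{refine}
\end{equation}

\emph{Step 2: a labelling at level $J$.} Fix $J$ and put $q=2^J$. Let $\xi^{(n)}$ be the vector of cell frequencies and $M_n$ the matrix of cell means, using the centre of any empty cell. Then $M_n\xi^{(n)}=0$. Along a subsequence $\xi^{(n)}\to\xi$ and $M_n\to M$. The matrix $\Sigma_0=M\operatorname{diag}(\xi)M'$ is within $c2^{-J/p}$ of $\Sigma$.

Take $b_t$ from Lemma \ref{lem:frac}. Choose $\eta_n\to0$ in $[0,1]$ with $\xi^{(n)}\geq(1-\eta_n)\xi$ in each coordinate. Then $\tilde\rho_t=\xi^{(n)}+(1-\eta_n)b_t$ is a probability vector. Since $\min(x,1-x)\leq2x(1-x)$, Lemma \ref{lem:frac}(i) gives $\sum_{t,i}\min(\tilde\rho_{ti},1-\tilde\rho_{ti})\leq3\delta n$ for large $n$.

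Apply Lemma \ref{lem:round} to the entries $\tilde\rho_{ti}$, grouped by $t$, with $d_{ti}$ the $i$th unit vector. We obtain unit coordinate vectors $Z_t$ for which the transform of $(Z_t-\tilde\rho_t)$ is at most $c_q\delta^{1/4}\sqrt n$. At $\omega=0$, Lemma \ref{lem:frac}(iii) then gives
\[
\Big|\sum\nolimits_tZ_t-n\xi^{(n)}\Big|\leq\{c_q\delta^{1/4}+o(1)\}\sqrt n .
\]
Changing at most $\sqrt q$ times this many of the $Z_t$ makes the counts exact, and each change alters the transform by at most $\sqrt2$. We now have a labelling, with $a^{(J)}_t=M_n(Z_t-\xi^{(n)})$. Since $\hat b=O(\sqrt n)$, (\ref{refine}) gives an order with
\[
\sup_\omega|\hat a_\pi(\omega)-M\hat b(\omega)|\leq\{c2^{-J/p}+c_q\delta^{1/4}+o(1)\}\sqrt n .
\]

Let $\eta\in(0,1)$, $R=\eta^{-1/4}$ and $G=\hat a_\pi/\sqrt n$. Choose $J$ large and then $\delta$ small. By Lemma \ref{lem:frac} and the continuity of $\Phi_2$ at $\Sigma$, for large $n$ in the subsequence,
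\begin{equation}
\sup_\omega\nm{G(\omega)}^2\leq\Phi_2(\Sigma)+\eta,\qquad\sup_{|\omega|\leq(R+1)/n}\nm{G(\omega)}\leq\eta . \label{two}
\end{equation}

\emph{Step 3: the factor $\lambda_n$.} Let $|\omega|\leq1/2$ and $n\geq2$. We have $\lambda_n(\omega)\geq1-(2n\omega)^{-2}$. Together with $\lambda_n(\omega)=2n^{-2}\sum_{s,t}\sin^2\{\pi\omega(s-t)\}$, this gives $\min(1,n^2\omega^2)\leq c\lambda_n(\omega)$.

If $|\omega|>R/n$ then $\lambda_n(\omega)\geq1-\sqrt\eta/4$, and the first bound in (\ref{two}) suffices. Suppose that $|\omega|\leq R/n$. Bernstein's inequality, applied to linear functionals of $G$, gives $\nm{d^2G/d\omega^2}\leq cn^2$. Taylor's formula with increment $\sqrt\eta/n$, and the second bound in (\ref{two}), then give $\nm{dG/d\omega}\leq c\sqrt\eta\,n$ on this range. Since $G(0)=0$,
\[
\nm{G(\omega)}^2\leq c\eta n^2\omega^2\leq c\eta R^2\min(1,n^2\omega^2)\leq c\sqrt\eta\,\lambda_n(\omega).
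\]
As $\eta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:se}]
After rescaling the slopes, $\Sigma$ is a correlation matrix, $\Phi(W)=\max_jW_{jj}$ and $\nm{v}=\max_j|v_j|$. Write a correlation matrix of rank $m$ as $R=UU'$, where $U$ is $p\times m$ with unit rows $u_j'$. In any decomposition $R=\sum_l\re v_lv_l^*$ we have $v_l=Uz_l$, with $z_l\in\mathbb C^m$ and $\sum_l\re z_lz_l^*=I_m$. Singular examples $R$ will be replaced by $R_\delta=(1-\delta)R+\delta I_p$.

(i) If $m(m+1)/2>p$, there is a symmetric $B\neq0$ with $u_j'Bu_j=0$ for all $j$. Then $U(I_m\pm tB)U'$ are correlation matrices for small $t$, and $R$ is not extreme. So for $p\leq5$ every correlation matrix is a convex combination of correlation matrices of rank at most two, and $r_{\ols}=1$. The same holds for $I_p$, which is the average of $vv'$ over sign vectors $v$.

For $p\geq6$ take $m=3$, and let the $u_j$ include the three coordinate vectors and their three normalized pairwise sums. If $\Phi_2(R)=1$, then in a minimizing decomposition $|u_j'z_l|$ does not depend on $j$. This forces $\re z_lz_l^*$ to be a multiple of $I_3$. Having rank at most two it is zero, a contradiction. So $\Phi_2(R)>1$, and by lower semicontinuity $\Phi_2(R_\delta)>1$ for small $\delta$. The infimum defining $\Phi_2^+(R_\delta)$ is attained, because $\Phi_2$ has compact sublevel sets. If it equalled $1$, the minimizing $\tilde\Sigma\succeq R_\delta$ would have unit diagonal, and so would be $R_\delta$. Hence $\Phi_2^+(R_\delta)>1$.

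(ii) Let $Z$ be circular complex normal with $EZZ^*=\Sigma$. Each $|Z_j|^2$ is standard exponential, so by Jensen's inequality
\[
\Phi_2(\Sigma)\leq E\max_j|Z_j|^2\leq\int_0^\infty\min(1,pe^{-t})\,dt=1+\log p .
\]
For the lower bound let $m=\lfloor\log_5p\rfloor\geq1$. Let the $u_j$ include a $1/2$-net of the unit sphere in $\R^m$, which needs at most $5^m$ points. For real $z$, $\max_j|u_j'z|\geq7|z|/8$. For complex $z$, therefore, $\nm{Uz}^2\geq(49/128)|z|^2$. Since $\sum_l|z_l|^2=m$, we get $\Phi_2(R)>m/3$. The same holds for $R_\delta$ with $\delta$ small.

(iii) With $Z$ as above put $v_j=Z_j/|Z_j|$ and $\gamma=E|Z_1|=\sqrt\pi/2$. Then $EvZ^*=\gamma\Sigma$, so that
\[
0\preceq E(v-\gamma Z)(v-\gamma Z)^*=Evv^*-(\pi/4)\Sigma .
\]
Thus $\tilde\Sigma=(4/\pi)E\re vv^*$ dominates $\Sigma$, and $\Phi_2(\tilde\Sigma)\leq4/\pi$.

For sharpness fix $m$, and let the $u_j$ be independent and uniform on the sphere. If $R\preceq\sum_l\re v_lv_l^*$, then
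\[
\frac1m\leq\frac{\tr R^2}{p^2}\leq\sum_l\frac{|U'v_l|^2}{p^2}\leq\Big(\sup_{z\in\mathbb C^m,\,|z|=1}\frac1p\sum_j|u_j'z|\Big)^2\sum_l\nm{v_l}^2 .
\]
As $p\to\infty$ the inner average tends almost surely, uniformly in $z$, to $E|g'z|/E|g|$, where $g\sim N(0,I_m)$. Now $|g'z|^2$ is distributed as $\lambda g_1^2+(1-\lambda)g_2^2$ for some $\lambda\in[0,1]$. By concavity and symmetry $E|g'z|$ is largest at $\lambda=1/2$, where it equals $\sqrt\pi/2$. Hence $\Phi_2^+(R)\geq(4/\pi)(E|g|)^2/m-o(1)$. Since $(E|g|)^2/m\to1$ as $m\to\infty$, and $\Phi_2^+(R_\delta)\geq(1-\delta)\Phi_2^+(R)$, the constant is sharp.

(iv) We have $(n-p-1)ES^2=n\bar\sigma^2(C)-\tr\{X'X\,\cov(\hat\theta_{\ols})\}$. By Theorem \ref{thm:main}(iii) the trace is at most a constant times $\bar\sigma^2(C)$. So $ES^2=\{1+O(1/n)\}\bar\sigma^2(C)$, uniformly in $C$. A second use of Theorem \ref{thm:main}(iii), with (\ref{design}), gives the result.
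\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Alon, N., Makarychev, K., Makarychev, Y. and Naor, A. (2006). Quadratic forms on graphs. \textit{Invent. Math.} 163, 499--522.
\item Bickel, P. J. and Herzberg, A. M. (1979). Robustness of design against autocorrelation in time I. \textit{Ann. Statist.} 7, 77--95.
\item Bri\"et, J., de Oliveira Filho, F. M. and Vallentin, F. (2010). The positive semidefinite Grothendieck problem with rank constraint. \textit{ICALP 2010}, Lecture Notes in Computer Science 6198, 31--42.
\item Cheng, C.-S. and Steinberg, D. M. (1991). Trend robust two-level factorial designs. \textit{Biometrika} 78, 325--336.
\item Grone, R., Pierce, S. and Watkins, W. (1990). Extremal correlation matrices. \textit{Linear Algebra Appl.} 134, 63--70.
\item Hu, R. and Wiens, D. P. (2026). Minimax robust designs for M-estimated models. arXiv:2604.21998.
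\item Kahn, J. (1996). A linear programming perspective on the Frankl--R\"odl--Pippenger theorem. \textit{Random Structures Algorithms} 8, 149--157.
\item Kiefer, J. and Wynn, H. P. (1984). Optimum and minimax exact treatment designs for one-dimensional autoregressive error processes. \textit{Ann. Statist.} 12, 431--450.
\item Kwapie\'n, S. (1972). Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. \textit{Studia Math.} 44, 583--595.
\item Lov\'asz, L., Spencer, J. and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. \textit{European J. Combin.} 7, 151--160.
\item McFarland, R. L. (1973). A family of difference sets in non-cyclic groups. \textit{J. Combin. Theory Ser. A} 15, 1--10.
\item OpenAI (2026a). Asymptotically minimal maxima of real Littlewood polynomials. Preprint, 23 September, github.com/openai/math.
\item OpenAI (2026b). Ultraflat real Littlewood polynomials. Preprint, 5 October, github.com/openai/math.
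\item R\"odl, V. (1985). On a packing and covering problem. \textit{European J. Combin.} 6, 69--78.
\item Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. \textit{Acta Math.} 91, 245--301.
\item Spencer, J. (1985). Six standard deviations suffice. \textit{Trans. Amer. Math. Soc.} 289, 679--706.
\item Wiens, D. P. (2024). A note on minimax robustness of designs against correlated or heteroscedastic responses. \textit{Biometrika} 111; arXiv:2310.00445.
\item Wiens, D. P. (2025). On the minimax robustness against correlation and heteroscedasticity of ordinary least squares among generalized least squares estimates of regression. \textit{Biometrika} 112, asaf025. Preprint version: To ignore dependencies is perhaps not a sin, arXiv:2402.04530.
\item Wu, C. F. J. (1981). On the robustness and efficiency of some randomized designs. \textit{Ann. Statist.} 9, 1168--1177.
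\end{list}

\end{document}
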